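# Fair Submodular Maximization over Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group fairness bounds the number of selected items in each group from below and from above. When groups overlap, the natural relaxation of these bounds is always exact if and only if the group incidence matrix is totally unimodular. Linear objectives are then easy, but for monotone submodular objectives only an $\tilde\Omega(1/\sqrt n)$-approximation was known, and the multilinear relaxation has an integrality gap of $\Omega(\sqrt n)$. Recent work overcomes this gap for disjoint groups and for bipartite perfect matchings. We overcome it for every totally unimodular system. We give a deterministic $\Omega(n^{-\epsilon})$-approximation in polynomial time for any fixed $\epsilon>0$, and an $n^{-o(1)}$-approximation in quasi-polynomial time, without violating any constraint. Special cases include fairness over overlapping ranges of a numerical attribute, antichains, minimum cuts, and stable matchings.

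## 1 Introduction

Algorithms that select committees, summaries or recommendations are often required to represent certain groups adequately. A common model specifies groups $V_1,\dots,V_C$ of a ground set $V$ and calls a set $S$ *fair* if $\ell_c\le |S\cap V_c|\le u_c$ for all $c$ (Celis et al., 2018). The goal is a fair set that maximizes a monotone submodular function.

El Halabi et al. (2024) studied this problem for disjoint groups and a matroid constraint. Although the feasible polytope is integral, they showed that the multilinear relaxation has a gap of $\Omega(\sqrt n)$, already for bipartite perfect matchings. They linked the problem to a general question of Vondrák: if linear objectives can be approximated over a family of sets, can monotone submodular objectives be approximated as well?

For their constraint, the answer is now known. Chekuri et al. (2026) reduced it to submodular orienteering, and the algorithm of Belgi and Nutov (2026) then gives an $\Omega(1/\log n)$-approximation in polynomial time. Chekuri et al. (2026, Theorem 6) also ruled out an $\omega(\log\log n/\log n)$-approximation under complexity assumptions. So some loss is unavoidable, and the question becomes how large it can be. With only a linear optimization oracle, it is about $\sqrt n$ (Bruggmann and Zenklusen, 2019).

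In this work, we study the question for totally unimodular (TU) constraints. This class is the natural one for overlapping groups. For arbitrary groups, finding a fair set is NP-hard (Celis et al., 2018). By the theorems of Hoffman–Kruskal and Ghouila-Houri, the fairness inequalities and $0\le x\le 1$ describe the convex hull of the fair sets for all bounds exactly when the incidence matrix is TU (Schrijver, 1986, Chapter 19). One example is any family of intervals in an ordered ground set, such as overlapping age brackets.

To our knowledge, the best guarantee for general TU systems was $\Omega(1/(\sqrt n\log n))$. It follows by approximating the objective with the square root of a linear function (Goemans et al., 2009).

### 1.1 Our contributions

We show that over TU systems, passing from linear to submodular objectives costs less than any power of $n$.

**Theorem 1.1.** *For every $\epsilon\in(0,1]$, there is a deterministic algorithm that, given a TU system with $n$ variables and a monotone submodular function $f$, runs in time $n^{O(1/\epsilon^3)}$ and outputs a feasible set $S$ with*
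$$f(S)\ \ge\ \frac{\mathrm{OPT}}{n^{\epsilon}\,(\log n)^{O(1/\epsilon^3)}} .$$

The hidden constants are absolute, so $\epsilon$ may depend on $n$. The choice $\epsilon=(\log\log n/\log n)^{1/4}$ gives the last row of Table 1.

**Table 1.** Results for monotone objectives with no constraint violation. Here $\epsilon>0$ is any constant.

| Constraint | Approx. ratio | Time |
|---|---|---|
| Any, with exact linear optimization | $\Omega(1/(\sqrt n\log n))$ (Goemans et al.) | polynomial |
| Matroid and disjoint groups | $\Omega(1/\log n)$ (Chekuri et al.; Belgi and Nutov) | polynomial |
| Interval groups, antichains, minimum cuts, stable matchings | $\Omega(n^{-\epsilon})$ (Cor. 3.4) | $n^{O(1/\epsilon)}$ |
| Any TU system | $\Omega(n^{-\epsilon})$ (Thm. 1.1) | $n^{O(1/\epsilon^3)}$ |
| Any TU system | $n^{-o(1)}$ (Thm. 1.1) | quasi-polynomial |

By Seymour's theorem, TU systems are built from flow systems, systems of potential differences, and one small exceptional system. Flows decompose into cycles, so orienteering methods apply to them. Potential differences decompose into cuts, which give such methods no path to follow. Our first ingredient is an algorithm for this case (Section 3.1). At any fractional point, it uses recursive calls to produce either a good solution or a hyperplane that separates the point from the unknown optimum.

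Our second ingredient handles Seymour's decomposition tree (Section 4). Losing even a constant factor at each of its logarithmically many levels would give a polynomial loss. We instead process polynomially many nodes at once at an *additive* loss, so a constant number of levels suffices.

### 1.2 Additional related work

Celis et al. (2018) gave a $(1-1/e-o(1))$-approximation for overlapping groups that may violate the bounds. Mahabadi et al. (2026) and Chekuri et al. (2026) obtained constant factors for disjoint groups and a matroid, with slightly relaxed lower bounds.

We use several known ideas. Our walk subroutine is the multiway recursive greedy algorithm of Rohwedder and Zenklusen (2026), which extends that of Chekuri and Pál (2005). Rohwedder (2026) used rooted parts of a digraph for orienteering, and Belgi and Nutov (2026) accounted for value in fixed credits. We control congestion with exponential prices (Awerbuch et al., 1993) and use the isolation method of Valiant and Vazirani (1986). Sorting a point to obtain a cutting plane is familiar from submodular minimization (Grötschel et al., 1988). Seymour's theorem has been used in approximation algorithms before, notably by Dinitz and Kortsarz (2014).

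## 2 Preliminaries

Let $f:2^V\to\mathbb R_+$ be monotone and submodular, given by a value oracle. We write $f(S\mid R)=f(S\cup R)-f(R)$ and assume $f(\emptyset)=0$. Logarithms are binary and $n\ge4$. Running times omit a factor polynomial in the encoding length. We identify sets with their indicator vectors.

**TU submodular maximization (TUSM).** A matrix is TU if all its square subdeterminants lie in $\{0,\pm1\}$. We are given a system $Ax=b$, $x^-\le x\le x^+$, with $A$ TU, $n$ variables, and integer data (bounds may be infinite). The items $V$ are some of the variables, and have bounds $0$ and $1$. A set $S\subseteq V$ is *feasible* if $S=x_V$ for an integer solution $x$. We assume one exists, and let $\mathrm{OPT}$ be the largest value of a feasible set. Inequalities, and hence fairness bounds, are expressed with slack variables.

We write $A_X$ for the columns indexed by $X$. The following facts are standard (Schrijver, 1986, Chapters 19–21).

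**Lemma 2.1.** *Let $A$ be TU.*

- *a. The polyhedron $\{x: Ax=b,\ x^-\le x\le x^+\}$ is integral for integer data.*
- *b. Every nonzero kernel vector of minimal support is a multiple of a $\{0,\pm1\}$-vector, called a circuit. Every integer kernel vector is a sum of circuits that conform to its signs.*
- *c. If $x\ge0$ and $d$ are integer vectors and $Ax=sd$ for a positive integer $s$, then $x$ can be split in polynomial time into $s$ integer vectors $p\ge 0$ with $Ap=d$.*
- *d. If the column matroid of $A$ is graphic, then $\ker A$ is the space of circulations of a digraph. If it is cographic, then $\ker A$ is the space of potential differences along the arcs of a digraph. The digraph can be found in polynomial time.*

**Token instances.** Our recursion treats partial solutions as single items, so we need a slightly more general problem.

A *token instance of size $n$* has a TU system $Ax=b$ on a set $E$ of at most $n$ columns, and a set $J\subseteq E$ of *slots*. A *solution* is a vector $x\in\{0,1\}^E$ with $Ax=b$. Each *token* sits on a slot and has a positive integer weight.

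Some token sequences are *admissible*. Admissibility is preserved under taking subsequences, and an admissible sequence $R$ has weight $w(R)\le n$. Given an admissible $R$, the oracle $\mathrm{Extend}(R,j)$ returns a token on slot $j$ that can be appended to $R$ admissibly, or returns nothing, which counts as weight $0$. A sequence is *feasible* if its tokens sit on distinct slots of one solution. We write $R+T$ for concatenation.

**Definition 2.2.** A *profile* for a solution $x^*$ gives a number $h_j(R)\ge0$ for each slot $j$ and admissible $R$, with $h_j\equiv0$ for $j\notin x^*$. Writing $h(S\mid R)=\sum_{j\in S\cap J}h_j(R)$, we require:

- (H1) $\mathrm{Extend}(R,j)$ has weight at least $h_j(R)$.
- (H2) If $R+T$ is admissible, then $h_j(R+T)\le h_j(R)$ for all $j$, and $h(J\mid R)-h(J\mid R+T)\le w(T)$.

An algorithm has *loss* $\gamma\ge 1$ if, started from any admissible $R$, it returns a feasible $T$ and a solution containing its slots, such that $R+T$ is admissible and $w(T)\ge h(J\mid R)/\gamma$ for every profile $h$.

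Profiles are used only in the analysis. Restricting a profile to a subset of the slots gives a profile. In recursive calls, $R$ may contain tokens on slots outside $J$.

**Lemma 2.3.** *An algorithm with loss $\gamma$ for token instances of size $2n^2$ gives an $\Omega(1/(\gamma\log n))$-approximation for TUSM, using $O(\log n)$ calls. The matrix of these instances is obtained from $A$ by repeating and deleting columns.*

*Proof sketch.* We guess a threshold and cap all marginal values at it. Tokens are items whose marginal is at least half the threshold. The profile records the remaining marginals of the optimal items. See Appendix A.1. ∎

**Lemma 2.4.** *The following hold.*

- *a. If a set $S$ of slots lies in one solution, then calling $\mathrm{Extend}$ on its slots in turn gives a feasible $T$ with $w(T)\ge h(S\mid R)/2$.*
- *b. Let $x\in[0,1]^E$ satisfy $Ax=b$. Give the tokens $\tau$ of a sequence $T$ multipliers $\lambda_\tau\ge0$ that sum to at most $x_j$ on each slot $j$. Then a feasible subsequence of weight at least $\sum_\tau\lambda_\tau w(\tau)$ can be found in polynomial time.*

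*Proof.* For (a), we have $w(T)\ge h(S\mid R+T)\ge h(S\mid R)-w(T)$. For (b), give each slot the weight of its heaviest token in $T$, and maximize this linear function using Lemma 2.1a. ∎

Our algorithms generate feasible *candidates* and return the heaviest. In the proofs, $W$ is the weight returned, $h$ is a fixed profile for $x^*$, and $H=h(J\mid R)$. Calls are made *in sequence* if each one starts from $R$ followed by the outputs of the earlier ones.

## 3 Basic cases

A TU matrix is *basic* if its column matroid is graphic or cographic, or if it has at most ten distinct nonzero columns up to sign. Deleting, repeating or negating columns preserves this property, as does adding zero columns.

**Theorem 3.1.** *For every integer $D\ge1$, token instances with a basic matrix admit loss $n^{1/D}(\log n)^{O(D)}$ in $n^{O(D)}$ time and oracle calls.*

Throughout this section, $m=\lceil n^{1/D}\rceil$.

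### 3.1 Cographic case

We first consider a problem on a poset $Q$ with at most $n^3$ points. The slots are at most $n^2$ *pairs* $e=(e^-,e^+)$ with $e^-<e^+$, possibly repeated. An ideal (down-closed set) $I$ *cuts* $e$ if $e^-\in I$ and $e^+\notin I$. A solution is the set of pairs cut by an ideal.

A set of pairs lies in one solution if and only if it contains no $e,e'$ with $e^+\le e'^-$. Indeed, in that case the ideal generated by the lower ends cuts all of them.

**Lemma 3.2.** *Posets with at most $m^j$ points admit loss $\gamma_j$ in time $n^{O(j+1)}$, where $\gamma_0=1$, $\gamma_j=(2\gamma_{j-1}+3m)/\rho$, and $\rho=\Omega(1/\log^2 n)$.*

*Proof.* For $j=0$ there are no pairs. Let $j\ge1$, let $I^*$ be the ideal of the profile, and let
$$P=\{z\in[0,1]^Q: z(v)\ge z(v')\text{ whenever }v\le v'\}.$$
For any $z\in P$, we construct some candidates and a linear function $g_z$.

*Slabs.* Sort $Q$ by decreasing $z$, breaking ties so as to get a linear extension. Split this list into at most $m$ consecutive *slabs* of at most $m^{j-1}$ points each. The union of the first $i$ slabs is an ideal. For each $i$, we obtain a candidate by applying Lemma 2.4a to the pairs that this ideal cuts. Every pair with ends in different slabs is cut by one of these ideals. Hence these pairs contribute at most $2mW$ to $H$.

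*Cells.* Draw a set $Y^-\subseteq Q$ as follows. Choose $a$ uniformly from $\{1,\dots,\lceil 3\log n\rceil+1\}$, and include points pairwise independently with probability $2^{-a}$. Any set of size $s\ge1$ has a value of $a$ with $\sigma:=s2^{-a}\in[1/4,1/2]$. For that value, the set contains exactly one point of $Y^-$ with probability at least $\sigma-\sigma^2\ge 3/16$. Draw $Y^+$ independently in the same way. The outcome $\omega=(Y^-,Y^+)$ ranges over a sample space of polynomial size, which we enumerate.

Consider a pair $e$ with both ends in one slab. We *keep* $e$ if that slab contains exactly one $r^-\in Y^-$ with $r^-\le e^-$, and exactly one $r^+\in Y^+$ with $r^+\ge e^+$. This happens with probability at least $\rho=\Omega(1/\log^2n)$. The kept pairs with the same roots $(r^-,r^+)$ form a *cell*.

Suppose $e,e'$ are kept pairs in one slab and $e^+\le e'^-$. The lower root of $e$ is below $e'^-$, and the upper root of $e'$ is above $e^+$. By uniqueness, $e$ and $e'$ have the same roots. Therefore feasible sequences from different cells of a slab concatenate to a feasible sequence.

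For each $\omega$ and each slab $i$, we start afresh from $R$ and solve the cells of that slab recursively, in sequence. Each call uses the slab as its poset and the cell as its set of slots. The concatenation $T_{i,\omega}$ is a candidate, so $w(T_{i,\omega})\le W$. Let $w_C$ be the weight obtained from cell $C$, and define
$$g_z(x)=\mathbb E_\omega\Big[\sum_{C}w_C\,\big(x(r_C^-)-x(r_C^+)\big)\Big],$$
where the sum is over the cells of all slabs. Since $r_C^-\le r_C^+$, the function $g_z$ is nonnegative on $P$.

*Two estimates.* Both roots of a cell lie in its slab, and the ranges of $z$ on the slabs have total length at most $1$. Hence
$$g_z(z)\le W.\tag{1}$$
If $I^*$ cuts a pair of $C$, then $r_C^-\in I^*$ and $r_C^+\notin I^*$. Otherwise the profile vanishes on $C$. So for each $\omega$, slab $i$ contributes to the sum at $x=I^*$ at least
$$\sum_{C\text{ in slab }i}\frac{h(C\mid R+T_{i,\omega})}{\gamma_{j-1}}\ \ge\ \frac{h(\text{kept pairs of slab }i\mid R)-W}{\gamma_{j-1}},$$
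by induction and (H2). Summing over the slabs and averaging over $\omega$ gives
$$g_z(I^*)\ \ge\ \frac{\rho(H-2mW)-mW}{\gamma_{j-1}}\ \ge\ \frac{\rho H-3mW}{\gamma_{j-1}}.\tag{2}$$

*Choosing $z$.* Run the central-cut ellipsoid method (Grötschel et al., 1988), starting from a ball containing $[0,1]^Q$. If the center $z$ is outside $P$, cut with a violated inequality. Otherwise perform the construction above and keep the halfspace $g_z(x)\ge g_z(z)$. Stop if $g_z\equiv 0$, or when the volume falls below $2^{-|Q|}/|Q|!$. This takes polynomially many steps, so there are $n^{O(1)}$ recursive calls.

Suppose that $H>\gamma_jW$. Then (2) gives $g_z(I^*)>2W$ at every step, and in particular $g_z\not\equiv0$. By (1) and nonnegativity, every point $x$ of $\frac12(I^*+P)\subseteq P$ satisfies $g_z(x)>W\ge g_z(z)$. So this body stays inside every ellipsoid. But $P$ contains the simplex of a linear extension, so the body has volume at least $2^{-|Q|}/|Q|!$. This is a contradiction. ∎

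### 3.2 Graphic case

**Lemma 3.3.** *If the solutions are the $0/1$ circulations of a digraph, then loss $O(mD\log n)$ is achievable in time $n^{O(D)}$.*

*Proof sketch.* We price arcs exponentially in their load. Recursive greedy repeatedly finds a cycle with a good ratio of token weight to price. The loads stay logarithmic, and Lemma 2.4b restores feasibility. See Appendix A.2. ∎

### 3.3 Combining the cases

We will use the following operation twice. To *re-center* an instance, find a solution $x^0$ and apply Lemma 2.4a to $J\cap x^0$. Then remove these slots from $J$, and substitute $1-x_e$ for $x_e$ for all $e\in x^0$. The system becomes $Ax=0$, with some columns negated, and the remaining slots are unaffected. Loss $\gamma$ for the new instance gives loss $\gamma+2$ for the old one.

*Proof of Theorem 3.1.* Re-center the instance. The graphic case follows from Lemmas 2.1d and 3.3.

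In the cographic case, solutions are given by potentials $\phi$ with values in $\{0,\dots,n\}$ such that $x_e=\phi(v')-\phi(v)\in\{0,1\}$ for every arc $e=(v,v')$. Take points $(v,i)$ for $1\le i\le n$, and the preorder generated by
$$(v,i)\le(v,i+1)\quad\text{for all }v,\qquad (v',i)\le(v,i)\le(v',i+1)\quad\text{for all arcs }(v,v'),$$
omitting points that do not exist. Its ideals are exactly the sets $\{(v,i):\phi(v)\ge i\}$.

Give arc $e$ the $n$ pairs $((v',i),(v,i))$. An ideal cuts exactly $x_e$ of them. Identify equivalent points, and discard pairs whose ends coincide. Each pair of a slot $e$ uses the oracle of $e$, and the pair cut by $I^*$ inherits $h_e$. There are at most $2n^2\le m^{3D}$ points, so Lemma 3.2 applies with $j=3D$.

In the remaining case there are at most 21 distinct columns. For each such column $d$, compute the largest number $s$ of copies of $d$ in a solution. By symmetry, any $s$ copies lie in a solution. For up to $s$ steps, append the heaviest token offered on an unused copy of $d$. Assign the slots of $x^*$ with column $d$ to distinct steps, giving each used slot the step that used it. By (H1) and (H2), the resulting $T$ satisfies $w(T)\ge h(\text{copies of }d\mid R)-w(T)$. The best $d$ gives loss at most 42. ∎

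**Corollary 3.4.** *For every fixed $\epsilon>0$, there is an $\Omega(n^{-\epsilon})$-approximation in time $n^{O(1/\epsilon)}$ over fair sets for interval groups, antichains of a poset, edge sets of minimum $s$–$t$ cuts with positive capacities, and bipartite stable matchings with strict preferences.*

*Proof.* Each family is described by bounds on differences of integer potentials, and each item is one such difference. For interval groups, the potentials are the prefix sums. The other three families consist of the pairs cut by an ideal of a poset, possibly with a fixed bottom and top. For antichains, split each element into a lower and an upper end. For minimum cuts and stable matchings, use the posets of Picard and Queyranne (1980) and of Gusfield and Irving (1989). The systems are thus cographic, and we apply Lemma 2.3 and Theorem 3.1. ∎

## 4 General case

### 4.1 Decomposition

We use Seymour's theorem in the following form, derived in Appendix A.3.

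**Lemma 4.1.** *Given a TU matrix with column set $E$, one can compute in polynomial time a TU matrix $A$ on a superset of $E$, such that $A_E$ has the same kernel as the given matrix, and a tree $\mathcal T$ with a set $E_t$ of columns at each node $t$, such that:*

- *a. Each $A_{E_t}$ is basic, and each element of $E$ lies in exactly one $E_t$.*
- *b. For every edge $tt'$, the set $Z=E_t\cap E_{t'}$ is empty, a single nonzero column, or the support of a three-element circuit. The spans of the columns on the two sides of the edge intersect exactly in the span of $A_Z$.*

We replace the given system by the equivalent system $A_Ex=A_Ex^0$, where $x^0$ is any solution.

### 4.2 Combining parts at an additive loss

For $X\subseteq E$, a *state* of $X$ is a vector $A_Xx_X$, where $x$ is a solution. Call $X$ *narrow* if the spans of $A_X$ and $A_{E\setminus X}$ intersect in dimension at most 4. The states of a narrow set lie in an affine space of dimension at most 4, and have integer entries in $[-n,n]$. So there are at most $(2n+1)^4$ of them, and they can be listed by linear programming.

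**Lemma 4.2.** *Let $X_1,\dots,X_K$ be disjoint narrow sets that cover $J$. Suppose loss $\gamma$ is achievable for the instance $A_{X_i}x=q$ with slots $J\cap X_i$, for every $i$ and every state $q$ of $X_i$. Then loss $\gamma+5K^2$ is achievable for the whole instance, using $n^{O(1)}$ calls.*

*Proof.* Maintain an integer estimate $U(i,q)$ for each state, initially $n$. In each round, solve the linear program
$$\max\ \sum_{i,q}\lambda_{iq}U(i,q)\quad\text{s.t.}\quad A_Ex=b,\quad 0\le x\le1,\quad \lambda\ge0,\quad \sum_q\lambda_{iq}=1,\quad \sum_q\lambda_{iq}\,q=A_{X_i}x_{X_i}\ \ \forall i .$$
For fixed $x$, the equations on $(\lambda_{iq})_q$ have rank at most 5. So we can take an optimum with at most $5K$ positive multipliers.

Starting from $R$, solve the corresponding instances $(i,q)$ in sequence, obtaining sequences $T_{iq}$ and vectors $x^{iq}$. Each $T_{iq}$ is a candidate, since $x^{iq}$ can replace the $X_i$-part of any solution with state $q$. If some $w(T_{iq})<U(i,q)$, lower that estimate to $w(T_{iq})$ and begin a new round. This happens only polynomially many times.

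In the last round, replace each $x_{X_i}$ by $\sum_q\lambda_{iq}x^{iq}$. This preserves the constraints on $x$. Lemma 2.4b then gives a candidate of weight at least $\sum_{i,q}\lambda_{iq}w(T_{iq})$, which is at least the value of the program.

Let $q_i^*$ be the state of $X_i$ in $x^*$. Every call starts from $R$ followed by tokens of weight at most $5KW$. By (H2), every call on $(i,q_i^*)$ therefore returns weight at least $(h(X_i\mid R)-5KW)/\gamma$. The initial estimate $n$ also satisfies this bound, so $U(i,q_i^*)$ always does. As $x^*$ is feasible for the program,
$$W\ge\sum_iU(i,q_i^*)\ge\frac{H-5K^2W}{\gamma}.\qquad∎$$

### 4.3 Processing one node

Fix a node $t$ and a set $X\subseteq E$. Each component of $\mathcal T-t$ defines a *branch*, consisting of the columns of $X$ in that component. Each column of $X\cap E_t$ is a branch by itself. We ignore empty branches, so the branches partition $X$.

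For a branch $B$ of the first kind, let $Z_B$ be the set that its component shares with $E_t$. For the second kind, let $Z_B=B$. Let $\Delta_B$ consist of the zero vector and the vectors $\pm A_z$ for $z\in Z_B$, so $|\Delta_B|\le7$. A *piece of class* $(B,d)$ is a vector $p\in\{0,1\}^B$ with $A_Bp=d\in\Delta_B$.

**Lemma 4.3.** *If $x\in\{0,1\}^X$ and $A_Xx=0$, then $x_B$ is a sum of pieces for every branch $B$.*

The proof is in Appendix A.3. Lemmas 4.1 and 4.3 remain valid when columns are negated.

**Lemma 4.4.** *Consider a token instance on the columns $X$. Suppose loss $\gamma$ is achievable for every instance whose columns are those of one branch $B$, up to signs, and whose slots lie in $J\cap B$. Then for every $D\ge1$, loss $\gamma\, n^{2/D}(\log n)^{O(D)}$ is achievable on $X$, using $n^{O(D)}$ calls.*

*Proof.* Re-center, so that the system is $A_Xx=0$. Include as candidates all single tokens $\mathrm{Extend}(R,j)$ for slots $j$ that lie in a solution. Then $W\ge1$ whenever $H>0$, so we may assume $H\ge\gamma$. We construct a basic instance whose tokens are pieces.

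*The auxiliary system.* For a class $g=(B,d)$ with $d\ne0$, let $c_g\le n$ be the largest integer such that $A_Bx^g=c_gd$ for some $x^g\in\{0,1\}^B$. For $d=0$, let $c_g=1$ and $x^g=0$. The auxiliary system has columns $(g,k)$ for $1\le k\le c_g$, each equal to $d$, and right-hand side zero. All its columns are slots. It is basic and has at most $7n^2$ columns.

Split $x^*$ into pieces by Lemma 4.3. Let $x_g^*$ be the sum of the pieces of class $g$, and let $s_g$ be their number. For $d=0$, set $s_g=1$ instead. Then $A_Bx_g^*=s_gd$, so $s_g\le c_g$. Moreover $y^*=\{(g,k):k\le s_g\}$ is an auxiliary solution, because $A_Xx^*=0$.

*Bundles.* Fix a parameter $\mu>0$, to be chosen below. An auxiliary token on $(g,k)$, called a *bundle*, is a pair $(p,T)$. Here $p$ is a piece of class $g$, and $T$ is a nonempty sequence of tokens on distinct slots of $p$. The bundle has weight $w(T)$.

For a sequence $\mathcal R$ of bundles, let $\bar{\mathcal R}$ be $R$ followed by all their tokens. For $g=(B,d)$ and $e\in B$, the *load* of $e$ is the number of class-$g$ pieces in $\mathcal R$ that contain $e$. Define
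$$\pi_g(e)=2^{\text{load of }e},\qquad \Phi_g(\mathcal R)=\sum_{e\in B}(\pi_g(e)-1).$$
Appending $(p,T)$ increases $\Phi_g$ by $\pi_g(p)=\sum_{e\in p}\pi_g(e)$. We call $\mathcal R$ admissible if:

1. $\bar{\mathcal R}$ is admissible;
2. $\Phi_g(\mathcal R)\le3n$ for all $g$;
3. each bundle $(p,T)$ has $\pi_g(p)\le 4n\,w(T)/\mu$, with prices computed from the bundles before it.

Deleting bundles only lowers prices, so these conditions pass to subsequences.

*The oracle.* Given $\mathcal R$ and a slot $(g,k)$ with $g=(B,d)$, return nothing if $\Phi_g(\mathcal R)\ge n$. Otherwise, for each $s=1,\dots,\min\{2k,c_g\}$, solve the instance $A_Bx=sd$ with slots $J\cap B$, starting from $\bar{\mathcal R}$. Take the heaviest output $T$, with its $x$ and $s$. Return nothing if $w(T)<\mu$.

Otherwise, split $x$ into $s$ pieces by Lemma 2.1c, and split $T$ into the corresponding subsequences $T_p$. The pieces are disjoint, so their total price is at most $\Phi_g(\mathcal R)+|B|\le2n$. By averaging, some piece $p$ satisfies
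$$w(T_p)\ \ge\ \frac\mu2\Big(\frac1s+\frac{\pi_g(p)}{2n}\Big).$$
Return $(p,T_p)$. Appending it preserves conditions 1–3, and its weight is at least $\mu/(4k)$.

*The profile.* Let $a_g(\mathcal R)=h(x_g^*\mid\bar{\mathcal R})/\gamma$. The call with $s=s_g$ returns weight at least $a_g(\mathcal R)$, so $a_g\le n$. For the empty sequence, the at most $7n$ numbers $a_g(\emptyset)$ sum to $H/\gamma\ge1$. Those below $1/(14n)$ contribute at most half of this sum. Hence there is a power of two $\mu\in[1/(56n),n]$ for which the *selected* classes, those with $2\mu\le a_g(\emptyset)<4\mu$, have total $\Omega(H/(\gamma\log n))$. The algorithm tries all these values of $\mu$.

For a selected class $g$ and each integer $k\in[s_g/2,s_g]$, define
$$\eta_g(\mathcal R)=\max\Big\{0,\ \min\{\mu,\,a_g(\mathcal R)-\mu\}-\frac{\mu\,\Phi_g(\mathcal R)}{n}\Big\},\qquad h'_{(g,k)}(\mathcal R)=\frac{\eta_g(\mathcal R)}{5s_g}.$$
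Set $h'=0$ on all other slots. We check that $h'$ is a profile for $y^*$.

If $\eta_g>0$, then $\Phi_g<n$ and $a_g>\mu$. The oracle tries $s=s_g\le2k$, so it returns weight at least $\mu/(4k)\ge h'_{(g,k)}$. This proves (H1).

Each $\eta_g$ is nonincreasing as bundles are appended. Suppose the appended bundles have total weight $w$. The vectors $x_g^*$ have disjoint supports, so $\sum_ga_g$ drops by at most $w/\gamma\le w$. By condition 3, $\sum_g\mu\Phi_g/n$ grows by at most $4w$. Each class has at most $s_g$ slots with nonzero $h'$, so the total of $h'$ drops by at most $w$. This proves (H2).

Initially $\eta_g=\mu$ for each selected class, so the class contributes at least $\mu/10\ge a_g(\emptyset)/40$. The initial total of $h'$ is therefore $\Omega(H/(\gamma\log n))$.

*Returning to $X$.* Apply Theorem 3.1 to the auxiliary instance, starting from the empty sequence. We obtain an auxiliary solution $y$ and an admissible sequence of bundles on distinct slots of $y$, with weight at least $H/(\gamma\,n^{2/D}(\log n)^{O(D)})$.

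Let $x\in\mathbb R^X$ be the sum of the pieces of these bundles, plus $x^g/c_g$ for every $(g,k)\in y$ that carries no bundle. Each slot of $y$ then contributes exactly its own column to $A_Xx$, so $A_Xx=0$. By condition 2, we have $0\le x\le\Lambda$, where $\Lambda=7(\log(3n+1)+1)$. Apply Lemma 2.4b to $x/\Lambda$, with multiplier $1/\Lambda$ on every token. This gives a feasible sequence at a further loss of $\Lambda$. ∎

### 4.4 The algorithm

*Proof of Theorem 1.1.* Let $L=\lceil4/\epsilon\rceil$, $K=\lceil n^{1/L}\rceil$ and $D=L^2$. By induction on $i\le L$, we construct an algorithm with loss $\Gamma_i$ for token instances of size $n$ with at most $K^i$ slots. For $i=0$, a feasibility test and one oracle call give $\Gamma_0=1$.

For $i\ge1$, compute the tree of Lemma 4.1 and root it. Process the nodes bottom-up. Declare $t$ a *hub* if it is the root, or if its subtree contains more than $K^{i-1}$ unassigned slots. In that case, assign these slots to $t$ and call them $J_t$. There are at most $K$ hubs. Each component of $\mathcal T-t$ contains at most $K^{i-1}$ slots of $J_t$.

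Contract each node into its nearest hub ancestor, which may be the node itself. This gives a tree on the hubs. For each hub with children, call a child with the most descendants *heavy* and the others *light* (Sleator and Tarjan, 1983). The *level* of a hub is the number of light hubs on its path to the root, including itself. There are at most $1+\log K$ levels.

Let $X_t$ consist of the columns of $E$ in the subtree of hub $t$, excluding the subtree of its heavy child. These sets have three properties.

- We have $J_t\subseteq X_t$.
- The sets of one level are disjoint. Indeed, a proper descendant of $t$ on the same level lies in the subtree of its heavy child.
- Each $X_t$ is narrow. Its complement consists of at most two subtrees, attached along sets $Z$ and $Z'$. Suppose a vector in the span of $A_{X_t}$ equals $v+v'$, with $v$ and $v'$ in the spans of these subtrees. By Lemma 4.1b, $v$ is in the span of $A_Z$ and $v'$ is in the span of $A_{Z'}$. Each of these has dimension at most 2.

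For each level, keep only the slots $J_t$ of its hubs, and apply Lemma 4.2 to their sets $X_t$. Solve each instance on $X_t$ by Lemma 4.4 at node $t$. Every branch there has at most $K^{i-1}$ slots, so the induction applies. Return the best result over the levels. Since the sets $J_t$ partition $J$,
$$\Gamma_i\ \le\ (1+\log K)\Big(n^{2/D}(\log n)^{O(D)}\,\Gamma_{i-1}+5K^2\Big).$$
The term $K^2$ is additive, so it appears only once in the solution of this recurrence:
$$\Gamma_L\ \le\ K^2\,n^{2L/D}(\log n)^{O(DL)}\ \le\ n^{4/L}(\log n)^{O(L^3)}.$$
Each step of the induction makes $n^{O(D)}$ calls to the previous one, so the running time is $n^{O(L^3)}$. Lemma 2.3 completes the proof, after halving $\epsilon$ to account for the size $2n^2$. ∎

## 5 Future directions

We do not know whether Theorem 1.1 is tight. The best hardness we know for TU systems is the nearly logarithmic one inherited from bipartite perfect matchings. *Does every TU system admit a polylogarithmic approximation?* The first case to settle is that of antichains in a poset, where our isolation step loses $O(\log^2n)$ at every level of the recursion. It would also be interesting to know whether an $\Omega(n^{-\epsilon})$-approximation exists for other broad classes of integral polytopes, such as the stable set polytopes of perfect graphs.

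## A Missing proofs

### A.1 Proofs of Section 2

*Proof of Lemma 2.3.* We first make all variables binary. Compute an integer solution $x^0$, and let $x^*$ be an optimal one. Write $x^*-x^0$ as a sum of conforming circuits. At most $|V|$ of them are nonzero on $V$. Dropping the others preserves feasibility and $x_V^*$, so we may restrict the bounds to $\|x-x^0\|_\infty\le n$. Replace each variable outside $V$ by its lower bound plus a sum of at most $2n$ binary variables. This leaves at most $2n^2$ columns.

Let $f_{\max}$ be the largest value of an item that lies in a feasible set, so $f_{\max}\le\mathrm{OPT}$. We may assume $f_{\max}>0$. Order the optimal set, and let $v_e$ be the marginal of $e$ given its predecessors. Items with $v_e<f_{\max}/(2n)$ contribute at most $\mathrm{OPT}/2$. So for one of the values $\theta=2^{-a}f_{\max}$ with $0\le a\le\lceil\log 2n\rceil$, the set $S^*=\{e:v_e\ge\theta\}$ satisfies $\theta|S^*|=\Omega(\mathrm{OPT}/\log n)$. We try all these values.

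Define
$$f_\theta(S)=\min_{S'\subseteq S}\big(f(S')+\theta\,|S\setminus S'|\big).$$
This function is monotone and submodular (Lovász, 1983), and can be evaluated by submodular minimization. It is at most $f$, and its marginals are at most $\theta$. For $S\subseteq S^*$ we have $f(S)\ge\sum_{e\in S}v_e\ge\theta|S|$, and hence $f_\theta(S)=\theta|S|$.

Let $J=V$, with one token of weight 1 on each item. A sequence is admissible if each item has $f_\theta$-marginal at least $\theta/2$ given its predecessors. By submodularity, this passes to subsequences. The oracle returns an item whenever it can be appended.

For $e\in S^*$, let $S^*_{<e}$ be the items of $S^*$ before $e$, and set
$$h_e(R)=\max\{0,\ f_\theta(e\mid R\cup S^*_{<e})/\theta-1/2\}.$$
Then $h_e\le1/2$, and $h_e(R)>0$ implies $f_\theta(e\mid R)>\theta/2$. This gives (H1). Each $h_e$ is nonincreasing, and appending $T$ lowers their sum by at most
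$$\frac{f_\theta(S^*\mid R)-f_\theta(S^*\mid R\cup T)}{\theta}\le\frac{f_\theta(T\mid R)}\theta\le|T|.$$
This gives (H2). Since $h(J\mid\emptyset)=|S^*|/2$, the algorithm finds a feasible set containing an admissible $T$ with $|T|\ge|S^*|/(2\gamma)$. Its value is at least $\theta|T|/2=\Omega(\mathrm{OPT}/(\gamma\log n))$. ∎

### A.2 Proofs of Section 3

*Proof of Lemma 3.3.* Suppose the arcs have positive integer prices. We define a procedure $\mathrm{Walk}_j(s,t,\beta,R)$ for integers $0\le\beta\le2n$. It either fails or returns an $s$–$t$ walk of price at most $\beta$, with at most one token for each traversal of an arc.

We claim the following. If $x^*$ contains an $s$–$t$ path $P$, possibly empty or closed, with at most $m^j$ arcs and price at most $\beta$, then the procedure returns a walk with token weight at least $h(P\mid R)/(1+jm)$.

For $j=0$, try the empty walk if $s=t$, and each affordable arc from $s$ to $t$ together with the token offered on it. The claim follows from (H1).

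For $j\ge1$, fill a table whose only initial entry $F_0(s,0)$ is the empty walk. Let $F_i(v,c)$ be the heaviest concatenation
$$F_{i-1}(v',c')+\mathrm{Walk}_{j-1}\big(v',v,\,c-c',\,R+F_{i-1}(v',c')\big)$$
over all $v'$ and $c'\le c$. Return $F_m(t,\beta)$.

To prove the claim, split $P$ into $m$ consecutive paths $P_i$ with at most $m^{j-1}$ arcs each. Give each its own price as budget, and give the leftover budget to the last. Let $w_i$ be the weight of the table entry for the end of $P_i$ and the budget used so far. Then $0=w_0\le\dots\le w_m$. By induction and (H2),
$$(1+(j-1)m)(w_i-w_{i-1})\ge h(P_i\mid R)-w_m .$$
Summing over $i$ proves the claim.

We now build a sequence $T$ together with a collection of cycles. The price of an arc is $2^k$, where $k$ is the number of chosen cycles through it. Let $N\le n$ be the number of arcs. While the total price is at most $2N$, do the following.

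1. Call $\mathrm{Walk}_D(v,v,\beta,R+T)$ for all $v$ and all $\beta\le2N$. Stop if no output has positive weight.
2. Take the output with the largest ratio of weight to price, and split it into simple cycles. Each token goes with its traversal.
3. Add the cycle with the largest ratio to the collection, and append its tokens to $T$.

Each iteration raises the total price by the price of the added cycle. So there are at most $N+1$ iterations, the final total price is at most $4N$, and every arc lies on at most $\log(4N)$ cycles.

Suppose that $w(T)<H/2$ at the end. Then $h(J\mid R+T)>H/2$ in every iteration. The circulation $x^*$ is a union of arc-disjoint simple cycles of total price at most $2N$, each with at most $n\le m^D$ arcs. By the claim, every iteration adds a cycle with ratio at least $H/(4N(1+Dm))$. The loop therefore ends only after the total price has grown by more than $N$. Thus, in all cases, $w(T)\ge H/(4(1+Dm))$.

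Finally, apply Lemma 2.4b to the sum of the cycles divided by $\log(4N)$. ∎

### A.3 Proofs of Section 4

*Proof of Lemma 4.1.* We use the theorem of Seymour (1980) in the tree form of Dinitz and Kortsarz (2014). For a regular matroid $\mathcal M$ on $E$, one can compute in polynomial time a tree of matroids $\mathcal M_t$ on sets $E_t$ with the following properties.

- Each $\mathcal M_t$ is graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deleting elements and adding parallel ones.
- Only adjacent nodes share elements. They share nothing, one element that is not a loop of either, or a three-element circuit of both.
- $E$ is the set of unshared elements. The cycles of $\mathcal M$ (disjoint unions of circuits) are those symmetric differences of cycles of the $\mathcal M_t$ that lie in $E$.

Let $\mathcal M^+$ be the binary matroid on $\bigcup_tE_t$ whose cycle space is the sum of the cycle spaces of the $\mathcal M_t$. Then $\mathcal M^+|E=\mathcal M$ and $\mathcal M^+|E_t=\mathcal M_t$. The matroid $\mathcal M^+$ is built from regular matroids by direct sums, parallel connections, and generalized parallel connections across triangles. It is therefore regular (Brylawski, 1975).

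Compute a TU representation $A$ of $\mathcal M^+$. By Camion's theorem, TU representations of the same matroid have the same kernel up to negating columns. Both the representation and the signs can be found in polynomial time (Schrijver, 1986, Chapters 19–21). So we may assume that $A_E$ has the required kernel. Parallel columns of a TU matrix are equal up to sign, which gives (a).

For (b), let $U$ and $U'$ be the unions of the sets $E_t$ on the two sides of an edge, so $U\cap U'=Z$. The cycle spaces on $U$ and $U'$ sum to that of $\mathcal M^+$ and intersect in that of $Z$. Counting dimensions gives
$$\operatorname{rank}U+\operatorname{rank}U'-\operatorname{rank}(U\cup U')=\operatorname{rank}Z.$$
Hence the two spans intersect exactly in the span of $A_Z$. ∎

*Proof of Lemma 4.3.* The claim is immediate when $B$ is a column of $E_t$. Otherwise, $A_Bx_B=-A_{X\setminus B}x_{X\setminus B}$ lies in the span of $A_{Z_B}$ by Lemma 4.1b.

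Let $Z'\subseteq Z_B$ be a basis, so $|Z'|\le2$. By total unimodularity, $A_Bx_B=A_{Z'}y$ for an integer vector $y$. Write $(x_B,-y)$ as a sum of conforming circuits. Their restrictions $p$ to $B$ are $0/1$ vectors that sum to $x_B$. Each $A_Bp$ is a combination of the columns of $Z'$ with coefficients in $\{0,\pm1\}$. If at most one coefficient is nonzero, then $p$ is a piece.

Suppose both coefficients are nonzero. Choose signs for the three columns $z_1,z_2,z_3$ of $Z_B$ so that $z_1+z_2+z_3=0$, where $Z'=\{z_1,z_2\}$. If $A_Bp=\pm(z_1+z_2)=\mp z_3$, then $p$ is a piece.

The remaining possibility is $A_Bp=\pm(z_1-z_2)=\pm(2z_1+z_3)$. The set $p\cup\{z_1,z_3\}$ has the same size and span as $p\cup\{z_1,z_2\}$, which is the support of a circuit. So its kernel is one-dimensional. That kernel contains a vector with entries of absolute values both $1$ and $2$, contradicting Lemma 2.1b. ∎
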